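# SET MEMBERSHIP ESTIMATION WITH NOISY REGRESSORS: NEAR-OPTIMAL BOUNDS BY LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function of $n$ variables with Euclidean Lipschitz constant $\gamma$ is to be bounded from $N\ge2$ data. The outputs have bounded errors, and each regressor component has an error of at most $\beta$. The validation test and bounds of Milanese and Novara (2002) are shown not to be exact for this problem: they can lose an amount of order $\gamma\beta\sqrt n$. A new test and new bounds are given, which are computed by linear programming and are never weaker. They are exact up to an increase $\gamma\beta\sqrt{8\ln N}$ of the output noise bounds, whatever the dimension. If all regressors have the same error bounds and the data are also consistent with the constant $(1-\theta)\gamma$, no increase is needed, and the new bounds lie within $11\gamma\beta\sqrt{\ln N}/\theta$ of the optimal ones. Unless P = NP, no polynomial-time method working in all dimensions improves the order $\sqrt{\ln N}$ in these statements.

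**Keywords:** Set Membership Identification, Errors in Variables, Lipschitz Functions, Linear Programming, Computational Complexity.

## 1. INTRODUCTION

In a nonlinear regression model

$$y_{t+1}=f^o(w_t),$$

the vector $w_t\in\mathbb R^n$ collects past inputs and outputs. These are measured quantities, so noise affects both the value of $f^o$ and the point at which it is evaluated. Given bounds on the noise and on the slope of $f^o$, Set Membership estimation asks whether some function explains the data, and which values such functions can take at a new point.

Milanese and Novara (2002, Theorems 2 and 3) answer both questions by closed formulas. Their argument replaces a regressor error of norm at most $\delta_k$ by an extra output error $\gamma\delta_k$. The resulting bounds are valid, and they are optimal when the regressors are exact. The replacement, however, forgets that each datum has one true regressor, which must be compatible with all other data simultaneously. For this reason the sufficiency of their test and the optimality of their bounds fail for noisy regressors, as Section 5 shows.

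The later work known to me either absorbs regressor errors into the output noise (Milanese and Novara 2004, Jin *et al.* 2020) or takes the evaluation points as known (Beliakov 2006, Huang *et al.* 2023, Sabug and Kerrigan 2026). Foucart (2025) finds optimal estimates for each data vector when the points are known, and briefly treats perturbed points in the worst case over all data.

This paper keeps the original noise model. For regressor errors bounded componentwise by $\beta$, it reduces the loss from order $\gamma\beta\sqrt n$ to order $\gamma\beta\min\{\sqrt n,\sqrt{\ln N}\}$ (Theorems 5 and 6). The loss is measured as an increase of the output noise bounds or, for common error bounds and a fixed relative margin in $\gamma$, as the distance from the optimal bounds. The same theorems give an increase that is quadratic in the regressor noise when data with different outputs are well separated, which is useful in low dimension. Theorem 7 shows that, for unrestricted dimension, improving the order $\sqrt{\ln N}$ is NP-hard.

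The closest algorithmic work concerns placing a single point of a box far from $N$ known points. Haines *et al.* (2013) prove that this is NP-hard and approximate the optimal squared distance within a factor $(1-O(\sqrt{\ln N/n}))/2$ by random signs. Wang and Xia (2016) reduce the relaxation to a linear program, whose expression reappears in (4) below. Dumitrescu and Jiang (2012) use linear programming to spread several points in disjoint disks, within a constant factor. Here all $N$ points are unknown and their boxes may overlap.

The tools used are the envelopes of McCormick (1976) and randomized rounding (Raghavan and Thompson 1987) with shared thresholds (Bertsimas *et al.* 1999). The new step is to round each regressor to *two* oppositely coupled vertices of its box. This attains all pairwise envelopes at once in expectation, and the intermediate value theorem then recovers a single regressor.

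## 2. PROBLEM FORMULATION

The data are pairs $(w_k,z_k)\in\mathbb R^n\times\mathbb R$, $k=1,\dots,N$, with $N\ge2$ and

$$z_k=f^o(w_k+e^w_k)+e_k .$$

**Assumptions on noises:** $|e^w_{ki}|\le\delta_{ki}$ and $|e_k|\le\varepsilon_k$ for all $k,i$.

Thus the $k$-th true regressor lies in the box $B_k\doteq w_k+D_k[-1,1]^n$, where $D_k\doteq\mathrm{diag}(\delta_{k1},\dots,\delta_{kn})$. Its half-diagonal and largest half-side are

$$\delta_k\doteq\Big(\sum_i\delta_{ki}^2\Big)^{1/2},\qquad \beta_k\doteq\max_i\delta_{ki}.$$

**Assumptions on $f^o$:** for a given $\gamma>0$ and a convex set $W$ containing the boxes,

$$f^o\in K_\gamma\doteq\{f:\ |f(x)-f(x')|\le\gamma\|x-x'\|,\ \forall x,x'\in W\},$$

where $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** *Feasible Systems Sets.* For $\eta\in[0,\infty)^N$,

$$FSS(\eta)\doteq\{f\in K_\gamma:\ \forall k\ \exists x_k\in B_k,\ |z_k-f(x_k)|\le\varepsilon_k+\eta_k\},$$

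and $FSS\doteq FSS(0)$. The prior assumptions are *validated* if $FSS\ne\emptyset$. The infimum of the validated values of $\gamma$ is denoted by $\gamma^*$. ■

**Definition 2.** *Optimal bounds.*

$$\overline f^*_\eta(w)\doteq\sup_{f\in FSS(\eta)}f(w),\qquad \underline f^*_\eta(w)\doteq\inf_{f\in FSS(\eta)}f(w).$$

The subscript is omitted when $\eta=0$. ■

**Problem:** decide whether $FSS\neq\emptyset$, and evaluate $\overline f^*(w)$ and $\underline f^*(w)$. ■

Milanese and Novara (2002) use the $C^1$ members of $K_\gamma$. A member of $K_\gamma$ can be extended to $\mathbb R^n$ (McShane 1934) and mollified, which preserves $\gamma$ and changes its values arbitrarily little. Hence the bounds below are valid for their class, and the statements on existence and tightness carry over after an arbitrarily small further increase of the $\varepsilon_k$. As in their definition, no relation is imposed between the errors of different data.

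Their bounds are

$$f_U(w)\doteq\min_k\big(z_k+\varepsilon_k+\gamma\delta_k+\gamma\|w-w_k\|\big),\qquad f_L(w)\doteq\max_k\big(z_k-\varepsilon_k-\gamma\delta_k-\gamma\|w-w_k\|\big),$$

and their test can be written as

$$z_k-z_j\le\varepsilon_j+\varepsilon_k+\gamma\big(\|w_j-w_k\|+\delta_j+\delta_k\big),\quad\forall j,k. \tag{1}$$

If (1) holds, then $f_U,f_L\in FSS(\eta)$ with $\eta_k=\gamma\delta_k$, as is seen by taking $x_k=w_k$. This is the guarantee to be improved.

Put $r_{jk}\doteq\max\{0,|z_j-z_k|-\varepsilon_j-\varepsilon_k\}$. Call an ordered pair $(j,k)$ *active* if $z_k-z_j>\varepsilon_j+\varepsilon_k$. There are at most $N(N-1)/2$ active pairs. The first lemma allows the upper and lower constraints of a datum to be met at different points.

**Lemma 1.** Let $\eta\ge0$, and let $p_k,q_k\in B_k$ satisfy

$$\gamma\|p_j-q_k\|+\eta_j+\eta_k\ge r_{jk}\quad\text{for all active }(j,k). \tag{2}$$

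Then $g(x)\doteq\min_j\big(z_j+\varepsilon_j+\eta_j+\gamma\|x-p_j\|\big)$ belongs to $FSS(\eta)$.

**Proof.** Clearly $g\in K_\gamma$ and $g(p_k)\le z_k+\varepsilon_k+\eta_k$. The left side of (2) is at least $z_k-z_j-\varepsilon_j-\varepsilon_k$ for every pair, active or not. Hence $g(q_k)\ge z_k-\varepsilon_k-\eta_k$. By continuity, some point $x_k$ of the segment $[p_k,q_k]\subseteq B_k$ satisfies $|z_k-g(x_k)|\le\varepsilon_k+\eta_k$. ■

## 3. PRIOR ASSUMPTIONS VALIDATION AND NEAR-OPTIMAL BOUNDS EVALUATION

For $s=(s_1,\dots,s_N)$ with $s_k\in[-1,1]^n$, write $x_k(s)\doteq w_k+D_ks_k$ and define

$$\begin{aligned}R_{jk}(s)^2\doteq{}&\|w_j-w_k\|^2+2(w_j-w_k)\cdot(D_js_j-D_ks_k)\\&+\delta_j^2+\delta_k^2+2\sum_i\delta_{ji}\delta_{ki}\big(1-|s_{ji}+s_{ki}|\big),\end{aligned} \tag{3}$$

$$R_k(w,s)^2\doteq\|w_k-w\|^2+2(w_k-w)\cdot D_ks_k+\delta_k^2. \tag{4}$$

The right sides are concave in $s$, and Lemma 2 shows that they are nonnegative. Their square roots $R_{jk}$ and $R_k$ are therefore concave too.

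The proposed test is whether the polytope

$$S_\gamma\doteq\{s\in[-1,1]^{nN}:\ \gamma^2R_{jk}(s)^2\ge r_{jk}^2,\ \forall j\ne k\}$$

is nonempty. The proposed bounds are

$$F_U(w)\doteq\max_{s\in S_\gamma}\min_k\big(z_k+\varepsilon_k+\gamma R_k(w,s)\big),\qquad F_L(w)\doteq\min_{s\in S_\gamma}\max_k\big(z_k-\varepsilon_k-\gamma R_k(w,s)\big).$$

To analyze them, take independent variables $U_1,\dots,U_n$, uniform on $[-1,1]$. Define random vertices $P_k,Q_k$ of $B_k$ by

$$P_{ki}\doteq w_{ki}+\delta_{ki}\,\mathrm{sgn}(s_{ki}-U_i),\qquad Q_{ki}\doteq w_{ki}+\delta_{ki}\,\mathrm{sgn}(s_{ki}+U_i),$$

with $\mathrm{sgn}\,0=1$. The same $U_i$ is used for all $k$.

**Lemma 2.** For all $j,k,s,w$,

$$\mathbb EP_k=\mathbb EQ_k=x_k(s),\qquad \mathbb E\|P_j-Q_k\|^2=R_{jk}(s)^2,\qquad \mathbb E\|P_k-w\|^2=R_k(w,s)^2 .$$

Consequently, with $x_k=x_k(s)$,

$$0\le R_{jk}^2-\|x_j-x_k\|^2\le(\delta_j+\delta_k)^2,\qquad 0\le R_k^2-\|x_k-w\|^2\le\delta_k^2, \tag{5}$$

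$$R_{jk}\le\|w_j-w_k\|+\delta_j+\delta_k,\qquad \big|R_k-\|w-w_k\|\big|\le\delta_k. \tag{6}$$

**Proof.** For $a,b\in[-1,1]$ one has $\mathbb E\,\mathrm{sgn}(a\pm U_i)=a$. The signs of $a-U_i$ and $b+U_i$ agree when $U_i$ lies between $a$ and $-b$, which has probability $|a+b|/2$, and differ otherwise. Their product thus has mean $|a+b|-1$. Expanding the squared norms gives (3) and (4).

The differences in (5) are $\mathbb E\|(P_j-x_j)-(Q_k-x_k)\|^2$ and $\mathbb E\|P_k-x_k\|^2$. Since

$$\mathbb E\|P_k-x_k\|^2=\mathbb E\|Q_k-x_k\|^2=\sum_i\delta_{ki}^2(1-s_{ki}^2)\le\delta_k^2,$$

Minkowski's inequality gives (5). Finally, (6) follows from $\|P_k-w_k\|=\|Q_k-w_k\|=\delta_k$. ■

The next lemma is a concentration inequality of a well-known type (Talagrand 1995). A direct proof is included to fix the constant.

**Lemma 3.** Let $Y$ have independent nonnegative components, each confined to an interval of length $L$, and let $M=\mathbb E\|Y\|^2$. Then, for $t>0$,

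$$\Pr\big(\|Y\|<\sqrt M-Lt\big)\le e^{-t^2}.$$

**Proof.** The case $L=0$ is trivial, so rescale to $L=1$. Then $X=Y_i^2$ lies in some interval $[a^2,(a+1)^2]$ with $a\ge0$. Any law on this interval with mean $m$ has variance at most

$$\big((a+1)^2-m\big)(m-a^2)=m-\big(m-a(a+1)\big)^2\le m .$$

The first expression is the bound of Bhatia and Davis (2000), obtained from $\mathbb E[((a+1)^2-X)(X-a^2)]\ge0$.

For $\alpha\ge0$, let $m(\alpha)=\mathbb E[Xe^{-\alpha X}]/\mathbb E[e^{-\alpha X}]$. This is the mean of a tilted law whose variance is $-m'(\alpha)$. Thus $m'\ge-m$, so $m(\alpha)\ge e^{-\alpha}\mathbb EX$ and

$$\ln\mathbb Ee^{-\alpha X}=-\int_0^\alpha m(u)\,du\le-(1-e^{-\alpha})\mathbb EX\le-\frac{\alpha}{1+\alpha}\mathbb EX .$$

Let $h=\sqrt M-t$. If $h\le0$ there is nothing to prove. Otherwise, independence and Markov's inequality give

$$\Pr(\|Y\|<h)\le\exp\Big(\alpha h^2-\frac{\alpha M}{1+\alpha}\Big).$$

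For $\alpha=t/h$ the exponent is $-t^2$. ■

Set

$$\Lambda\doteq\sqrt{8\ln N},\qquad \delta\doteq\max_k\delta_k,\qquad \kappa\doteq\max_k\frac{\beta_k}{\delta_k},\qquad \lambda\doteq4\kappa\sqrt{\ln N},$$

where $0/0=0$. If the boxes are nondegenerate cubes, then $\kappa=1/\sqrt n$. By (3), $R_{jk}(0)\ge(\delta_j+\delta_k)/\sqrt2$. Since $\lambda=\sqrt2\,\kappa\Lambda$, it follows that

$$\lambda R_{jk}(0)\ge\Lambda(\beta_j+\beta_k). \tag{7}$$

**Lemma 4.** For every $s\in[-1,1]^{nN}$ and $w\in W$ there are $p_k,q_k\in B_k$ such that, for all active $(j,k)$ and all $l$,

$$\|p_j-q_k\|\ge R_{jk}(s)-\Lambda(\beta_j+\beta_k),\qquad \|p_l-w\|\ge R_l(w,s)-\Lambda\beta_l .$$

**Proof.** The variable $|P_{ji}-Q_{ki}|$ depends only on $U_i$ and lies in an interval of length $2(\beta_j+\beta_k)$. The same holds for the absolute components of $P_l-w$, with length $2\beta_l$. By Lemmas 2 and 3 with $t=\sqrt{2\ln N}$, each required inequality fails for the random vertices with probability at most $N^{-2}$. There are at most $N(N+1)/2$ inequalities, so they hold together with probability at least $1/4$. ■

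One more quantity describes the separation of the data. Let $d_k$ be the least distance from $B_k$ to a box $B_j$ with $r_{jk}>0$, with $d_k=\infty$ if there is none. Define the nonincreasing function

$$\psi_k(d)\doteq\gamma\min\{\delta_k,\ \delta_k^2/d\},\qquad \psi_k(0)\doteq\gamma\delta_k .$$

**Theorem 5.**

i) If $FSS\ne\emptyset$, then $S_\gamma\ne\emptyset$. If $S_\gamma\neq\emptyset$, then (1) holds.

ii) If $S_\gamma\ne\emptyset$, then $FSS(\eta)\ne\emptyset$ for each of the two vectors

$$\eta=\big(\gamma\beta_k\sqrt{8\ln N}\big)_k\qquad\text{and}\qquad \eta=\big(\psi_k(d_k)\big)_k .$$

iii) Let $\gamma_S\doteq\inf\{\gamma>0:S_\gamma\ne\emptyset\}$. If $\lambda<1$, then $\gamma_S\le\gamma^*\le\gamma_S/(1-\lambda)$.

**Proof.**

i) Take $f\in FSS$, and write its points $x_k$ from Definition 1 as $x_k(s)$. By (5),

$$r_{jk}\le|f(x_j)-f(x_k)|\le\gamma\|x_j-x_k\|\le\gamma R_{jk}(s),$$

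so $s\in S_\gamma$. The second assertion follows from (6).

ii) Take $s\in S_\gamma$. For the first vector, the points of Lemma 4 satisfy (2), and Lemma 1 applies.

For the second, take $p_k=q_k=x_k(s)$. For an active pair let $d=\|p_j-q_k\|$, so that $d\ge\max\{d_j,d_k\}$. By (5) and the triangle inequality in the plane,

$$r_{jk}\le\gamma\sqrt{d^2+(\delta_j+\delta_k)^2}\le\gamma\sqrt{d^2/4+\delta_j^2}+\gamma\sqrt{d^2/4+\delta_k^2}\le\gamma d+\psi_j(d)+\psi_k(d).$$

Thus (2) holds again.

iii) The left inequality follows from i). For the right one, take any $\gamma$ with $S_\gamma\neq\emptyset$ and any $s\in S_\gamma$. Concavity and (7) give

$$R_{jk}\big((1-\lambda)s\big)\ge(1-\lambda)r_{jk}/\gamma+\Lambda(\beta_j+\beta_k).$$

Lemma 4, applied to $(1-\lambda)s$, gives points satisfying (2) with $\eta=0$ and with $\gamma/(1-\lambda)$ in place of $\gamma$. By Lemma 1, $\gamma^*\le\gamma/(1-\lambda)$. ■

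The main result concerns the bounds.

**Theorem 6.** Let $S_\gamma\ne\emptyset$ and $w\in W$.

i) $f_L(w)\le F_L(w)$ and $F_U(w)\le f_U(w)$. Every $f\in FSS$ satisfies $F_L(w)\le f(w)\le F_U(w)$.

ii) The inequalities

$$\underline f^*_\eta(w)\le F_L(w),\qquad F_U(w)\le\overline f^*_\eta(w)$$

hold for each of the two vectors

$$\eta=\big(\gamma\beta_k\sqrt{8\ln N}\big)_k\qquad\text{and}\qquad \eta=\big(\psi_k(\min\{d_k,\mathrm{dist}(w,B_k)\})\big)_k .$$

iii) Suppose that the prior assumptions are validated with $(1-\theta)\gamma$ in place of $\gamma$, where $0<\theta<1$. Then $F_U(w)-\overline f^*(w)$ and $\underline f^*(w)-F_L(w)$ lie between $0$ and

$$\gamma\delta\,\min\Big\{2,\ \frac{11\kappa\sqrt{\ln N}}{\theta}\Big\}.$$

If all $D_k$ are equal, with largest entry $\beta$, this is at most $11\gamma\beta\sqrt{\ln N}/\theta$.

**Proof.** Changing the sign of all $z_k$ preserves $S_\gamma$ and the $d_k$, and exchanges upper and lower bounds. It is therefore enough to treat $F_U$. Let $s^*$ attain the maximum that defines $F_U(w)$.

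i) The inequality $F_U\le f_U$ follows from (6). For $f\in FSS$, take $s\in S_\gamma$ as in the proof of Theorem 5 i). By (5), for every $k$,

$$f(w)\le z_k+\varepsilon_k+\gamma\|w-x_k(s)\|\le z_k+\varepsilon_k+\gamma R_k(w,s).$$

ii) For the first vector, take the points given by Lemma 4 for $s^*$ and $w$. For the second, take $p_k=q_k=x_k(s^*)$. In both cases (2) holds, as in Theorem 5 ii). Moreover,

$$\eta_k+\gamma\|w-p_k\|\ge\gamma R_k(w,s^*),$$

by Lemma 4 in the first case and by (5) in the second. Hence the function $g\in FSS(\eta)$ of Lemma 1 has $g(w)\ge F_U(w)$.

iii) Take $f\in FSS$ with its points $x_k$. Lemma 1 with $p_k=q_k=x_k$ gives $g\in FSS$ such that

$$g(w)\ge f_U(w)-2\gamma\delta\ge F_U(w)-2\gamma\delta .$$

Put $\mu=\lambda/\theta$. If $\mu>1$, the minimum in the statement equals $2$ and the claim follows.

Suppose $\mu\le1$. By Theorem 5 i) there is $s^0\in S_{(1-\theta)\gamma}$. Form the convex combination

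$$s=(1-\mu)s^*+\mu(1-\theta)s^0+\lambda\cdot0 .$$

Concavity and (7) give

$$\gamma R_{jk}(s)\ge(1-\mu)r_{jk}+\mu r_{jk}+\gamma\Lambda(\beta_j+\beta_k).$$

The points given by Lemma 4 for $s$ and $w$ therefore satisfy (2) with $\eta=0$. Concavity and (6) also give $R_k(w,s)\ge R_k(w,s^*)-2\mu\delta_k$. So the function $g\in FSS$ of Lemma 1 satisfies

$$F_U(w)-g(w)\le\gamma\delta(2\mu+\kappa\Lambda)=\gamma\delta\kappa\sqrt{\ln N}\Big(\frac8\theta+\sqrt8\Big)\le\frac{11\gamma\delta\kappa\sqrt{\ln N}}\theta .$$

For equal $D_k$ one has $\delta\kappa=\beta$. ■

When the regressors are exact, all the increases $\eta$ vanish, $F_U=f_U$ and $F_L=f_L$. Theorems 5 and 6 then reduce to the classical exact results.

## 4. COMPUTATIONAL COMPLEXITY

Replace $|s_{ji}+s_{ki}|$ in (3) by a variable $a_{jki}\ge\pm(s_{ji}+s_{ki})$. The test $S_\gamma\ne\emptyset$ becomes a linear program with $O(nN^2)$ variables and constraints. The inequality $F_U(w)\ge v$ holds exactly when this program remains feasible after adding the linear constraints

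$$\gamma^2R_k(w,s)^2\ge\max\{0,v-z_k-\varepsilon_k\}^2,\qquad k=1,\dots,N .$$

For rational data, bisection thus gives $F_U(w)$, and likewise $F_L(w)$, in time polynomial in the input length and the number of digits required. This costs more than the $O(nN)$ operations needed for $f_U$ and $f_L$.

The next result shows that the factor $\sqrt{\ln N}$ cannot be avoided in polynomial time. A scalar $\eta$ stands for a vector with equal components.

**Theorem 7.** There is a constant $c>0$ such that, with $\eta=c\sqrt{\ln N}$, the following tasks are NP-hard. The dimension $n$ is part of the input, $W=\mathbb R^n$, the data are integers, $\gamma=1$, all $\delta_{ki}=1$, and all $\varepsilon_k=n$.

i) Given $w$, an integer $v$, and data that are also validated with Lipschitz constant $19/20$, distinguish $\underline f^*(w)\le v$ from $\underline f^*_\eta(w)>v+\eta$.

ii) Distinguish $FSS\ne\emptyset$ from $FSS(\eta)=\emptyset$.

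**Proof.** The following form of the PCP theorem is used (Feige 1998, Proposition 2.1.2). Consider CNF formulas with $\nu$ variables and $m=5\nu/3$ clauses, in which each clause has three distinct variables and each variable occurs in five clauses. For some constant $\rho>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\rho m$ clauses.

By taking disjoint copies of the formula, assume that $\nu$ is even and larger than a suitable constant. The estimates below use this without further mention.

*Construction.* Let $\ell=\lceil\log_2m\rceil$ and $A=\lfloor\sqrt{\nu/\ell}\rfloor$. Split the clauses into at most $2m/\ell$ blocks of at most $\ell$ clauses. Let $T$ range over all subsets of single blocks, including $\emptyset$.

For a clause $C$, let $u_C\in\{0,\pm1\}^\nu$ list the signs of its literals. An assignment $\sigma\in\{\pm1\}^\nu$ has $u_C\cdot\sigma\ge-1$ if it satisfies $C$, and $u_C\cdot\sigma=-3$ otherwise. Put $u_T=\sum_{C\in T}u_C$. Then $\|u_T\|_1\le3\ell$ and $\|u_T\|_\infty\le5$, so $\|u_T\|^2\le15\ell$. Define $b_T>0$ by

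$$b_T^2=9\nu+A^2\|u_T\|^2+2A\|u_T\|_1-2A|T|-12\ell ,$$

and note that $b_T\le5\sqrt\nu$.

Take $n=2\nu$, and let $\mathbf 1\in\mathbb R^\nu$ be the vector of ones. The data are

$$w_0=0,\quad z_0=n;\qquad w_T=-(Au_T,\mathbf 1),\quad z_T=-\lfloor b_T\rfloor-n .$$

The admissible output intervals are thus $[0,2n]$ and $[-\lfloor b_T\rfloor-2n,-\lfloor b_T\rfloor]$. For i), take $w=(0,\mathbf 1)$ and $v=-\lfloor\sqrt{3\nu}\rfloor$. For ii), add the datum $(w,z_\emptyset)$. The construction takes polynomial time, and $N\le m^2$, so $\ln N\le2\ell$.

Write $x\in B_0$ as $(y,t)$ with $y,t\in[-1,1]^\nu$, and put $\tau=\mathbf 1\cdot t$. The largest distance $\phi_T(x)$ from $x$ to a point of $B_T$ satisfies

$$\phi_T(x)^2=\|x-w_T\|^2+2\|x-w_T\|_1+2\nu .$$

Since $u_T$ has at most $3\ell$ nonzero entries,

$$0\le\|y\|_1+A\|u_T\|_1-\|y+Au_T\|_1\le6\ell .$$

Expanding gives

$$\phi_T(x)^2-b_T^2=\big(\|y\|^2+2\|y\|_1+\|t\|^2-4\nu\big)+4\tau+2A\big(u_T\cdot y+|T|\big)+e, \tag{8}$$

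with $0\le e\le12\ell$. The first bracket is at most $-(\nu-\|y\|^2)$, and it vanishes at the vertices of $B_0$. The extra datum of ii) obeys (8) with $T=\emptyset$ and $\tau$ replaced by $-\tau$.

All $\phi_T(x)$ are $O(\sqrt\nu)$, hence below $2n$. Therefore, for $0<\gamma'\le1$, the function $-\gamma'\|\cdot-x\|$ is consistent with the data whenever $\gamma'\phi_T(x)\ge b_T$ for all $T$.

*Margin in i).* At $x=(\mathbf 1,\mathbf 1)$, formula (8) gives

$$\phi_T^2\ge b_T^2+4\nu-4A\ell\ge b_T^2+3\nu\ge\tfrac{28}{25}b_T^2 .$$

Since $(19/20)^2\cdot28/25>1$, the data of i) are validated with constant $19/20$, for every formula.

*Satisfiable formulas.* Take $x=(\sigma,t)$, where $\sigma$ is a satisfying assignment and $t$ is a sign vector with $\tau=0$. By (8), the function $-\|\cdot-x\|$ belongs to $FSS$, with or without the extra datum. Its value at $w$ is $-\sqrt{3\nu}\le v$.

*Formulas with at least $\rho m$ violated clauses under every assignment.* First, every $y\in[-1,1]^\nu$ admits a set $T$ with

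$$\nu-\|y\|^2-2A\big(u_T\cdot y+|T|\big)\ge\rho A\ell . \tag{9}$$

If $\nu-\|y\|^2>\rho\nu/3$, take $T=\emptyset$. Otherwise, let $\sigma=\mathrm{sgn}\,y$, so that $\|\sigma-y\|_1\le\nu-\|y\|^2\le\rho m/5$. The set $V$ of clauses violated by $\sigma$ satisfies

$$\sum_{C\in V}(u_C\cdot y+1)\le-2|V|+5\|\sigma-y\|_1\le-\rho m .$$

The intersection $T$ of $V$ with some block therefore has $u_T\cdot y+|T|\le-\rho\ell/2$. This proves (9).

Now put $H=\rho\sqrt\ell/50$ and $c=\rho/200$. Then $\eta\le0.36H$ and $1+2\eta\le H$. Let $f\in FSS(\eta)$, and let $x=(y,t)$ be its point in $B_0$. Then $f(x)\ge-\eta$, while $f\le-\lfloor b_T\rfloor+\eta$ somewhere in $B_T$. It follows that $\phi_T(x)\ge b_T-H$, and so $\phi_T(x)^2-b_T^2\ge-10H\sqrt\nu$. Using (8) and $12\ell\le H\sqrt\nu$,

$$4\tau\ge\nu-\|y\|^2-2A\big(u_T\cdot y+|T|\big)-11H\sqrt\nu,\quad\forall T. \tag{10}$$

Since $\rho A\ell\ge\rho\sqrt{\nu\ell}/2=25H\sqrt\nu$, inequalities (9) and (10) give $4\tau\ge14H\sqrt\nu$.

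In i), this implies $\|x-w\|^2\le3\nu-2\tau\le3\nu-7H\sqrt\nu$, hence $\|x-w\|\le\sqrt{3\nu}-2H$. Therefore

$$\underline f^*_\eta(w)\ge-\eta-\sqrt{3\nu}+2H>v+\eta .$$

In ii), the analogue of (10) for the extra datum gives $-4\tau\ge-11H\sqrt\nu$. This contradicts $4\tau\ge14H\sqrt\nu$, so $FSS(\eta)=\emptyset$. ■

Unless P = NP, no polynomial-time algorithm can therefore always return a number between $\underline f^*_\eta(w)-\eta$ and $\underline f^*(w)$ for $\eta=c\sqrt{\ln N}$. The order $\sqrt{\ln N}$ is thus optimal among dimension-free guarantees in Theorems 5 ii) and 6 ii), and in Theorem 6 iii) for fixed $\theta\le1/20$. Theorem 7 makes no claim for fixed $n$.

## 5. EXAMPLE

Let $n\ge1$, $W=\mathbb R^n$, $\gamma=1$, $\varepsilon_k=0$ and $\delta_{ki}=1$. With $\mathbf 1\in\mathbb R^n$, take

$$(w_1,z_1)=(-\mathbf 1,\,0),\qquad (w_2,z_2)=(0,\,2.5\sqrt n),\qquad w=\mathbf 1 .$$

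The affine function $\frac56(\mathbf 1\cdot x+2n)/\sqrt n$ explains the data, with $x_1=-2\cdot\mathbf 1$ and $x_2=\mathbf 1$. So the assumptions are validated, also in the $C^1$ class, with margin $\theta=1/6$.

*Classical bounds.* Here $f_L(w)=0.5\sqrt n$ and $f_U(w)=3\sqrt n$. For $x_1\in B_1$, $x_2\in B_2$ and $\tau=\mathbf 1\cdot x_2$,

$$\|x_2-x_1\|^2\le\|x_2+2\cdot\mathbf 1\|^2\le5n+4\tau,\qquad \|x_2-w\|^2\le2n-2\tau .$$

Let $f\in FSS(\eta)$ with $0\le\eta\le\sqrt n/10$. Its points satisfy $\|x_2-x_1\|\ge2.3\sqrt n$, which forces $\tau>0$. Hence

$$f(w)>(2.4-\sqrt2)\sqrt n>0.98\sqrt n .$$

Thus $f_L(w)$ misses the optimal bound by more than $0.48\sqrt n$, even after the output noise bounds are increased by $\sqrt n/10$. Replacing $\|w-w_k\|+\delta_k$ by the distance to the farthest vertex of $B_k$ would not help, since the two coincide here.

*Proposed bounds.* By (3), $R_{12}^2\le5n+4\,\mathbf 1\cdot s_2$, with equality for $s_1=-\mathbf 1$. The admissible $s_2$ are therefore those with $\mathbf 1\cdot s_2\ge5n/16$. Since $R_2(w,s)^2=2n-2\,\mathbf 1\cdot s_2$ and $R_1(w,s)^2=5n-4\,\mathbf 1\cdot s_1$,

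$$F_L(w)=\big(2.5-\sqrt{11/8}\big)\sqrt n,\qquad F_U(w)=3\sqrt n .$$

If $32$ divides $n$, some vertex $x_2$ has $\tau=5n/16$. The feasible functions $2.5\sqrt n-\|x-x_2\|$ and $\|x+2\cdot\mathbf 1\|$ then attain these two values.

| | Classical | Proposed | Optimal |
|---|---|---|---|
| Lower bound | 0.500 | 1.327 | 1.327 |
| Upper bound | 3.000 | 3.000 | 3.000 |

Table 1. Bounds at $w$, divided by $\sqrt n$, for $n$ a multiple of 32.

*Validation.* Add the datum $(w_3,z_3)=(\mathbf 1,0)$. All inequalities (1) hold strictly, which is the condition stated as sufficient by Milanese and Novara (2002). Yet for $\eta\le\sqrt n/10$ the first datum forces $\tau>0$ and, by symmetry, the third forces $\tau<0$. Hence $FSS(\eta)=\emptyset$. The proposed test rejects these data, because it requires both $\mathbf 1\cdot s_2\ge5n/16$ and $\mathbf 1\cdot s_2\le-5n/16$.

## 6. CONCLUSIONS

For Euclidean Lipschitz regressions with componentwise regressor errors of size $\beta$, treating those errors as output noise can cost an amount of order $\gamma\beta\sqrt n$. Linear programming gives a test and bounds that are never weaker and are exact up to an output noise increase of $\gamma\beta\sqrt{8\ln N}$. With common error bounds and a fixed relative margin in $\gamma$, the distance from the optimal bounds has at most the same order. For unrestricted dimension, this order cannot be improved in polynomial time unless P = NP.

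When one measurement enters several regressors, as in a single recorded trajectory, the errors of different data are linked. The bounds remain valid in that case, but their tightness for the resulting smaller feasible set is not established here.
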